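# Power-law iteration bounds for full-step path-following algorithms for $P_*(\kappa)$ horizontal linear complementarity problems based on kernel functions with $\psi''(1)>4$

Claude

*Autonomous unpublished manuscript*

**Abstract** The infeasible interior-point algorithm of Asadi, Zangiabadi and Mansouri takes all its steps, undamped, along the direction of the self-regular kernel function of barrier degree $q=3$. This paper studies the cost of raising that degree. Let the kernel function $\psi$ be analytic at $1$ with $\psi''(1)>4$, which in this family means $q>3$, and put $\gamma_*=\frac2\pi\arctan\big(\frac1\pi\log(\frac12\psi''(1)-1)\big)$. We consider deterministic rules that choose the barrier parameters from the iterates, read with a relative error that is a fixed power of the accuracy $\varepsilon$. Suppose that such a rule keeps the root-mean-square proximity below a small constant on an explicit family of linear programs. Then it needs more than $\varepsilon^{-\gamma}$ full steps, for any given $\gamma<\gamma_*$ and all small $\varepsilon$. For $P_*(\kappa)$ problems the exponent is unbounded as $n$ and $\kappa$ grow. Conversely, for fixed $n$ and $\kappa$, in exact arithmetic and from the usual dominating starting point, a prescribed schedule needs only a power of $1/\varepsilon$ steps. On our linear programs it attains every exponent above $\gamma_*/(1-\gamma_*)$.

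## 1 Introduction

Since the work of Karmarkar [8] on linear programming (LP), interior-point methods (IPMs) have been valued for iteration bounds that are logarithmic in the accuracy. Kojima et al. [9] obtained such bounds for $P_*(\kappa)$ linear complementarity problems (LCPs). The dependence on $\kappa$ was recently improved by Ma, Végh and Vladu [14].

Infeasible IPMs (IIPMs) start from a positive point that may violate the linear equations. Roos [16] designed an IIPM for LP that needs no step sizes, and Asadi and Mansouri [2] extended it to the $P_*(\kappa)$ horizontal LCP (HLCP). The best order reported for full-step IIPMs for $P_*(\kappa)$-LCPs is $O((1+\kappa)^2n\log(1/\varepsilon))$. Lee and Yun [10] prove it for a class of directions obtained by Darvay's algebraic transformations [5].

Search directions can also be derived from a kernel function $\psi$. The classical direction and those obtained by smooth algebraic transformations have $\psi''(1)=2$. Peng, Roos and Terlaky [15] studied the functions

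$$\phi_q(t)=\frac{t^2-1}{2}+\frac{t^{1-q}-1}{q-1},\qquad \phi_q''(1)=q+1 .$$

With damped steps, every $q>1$ gives a polynomial method, and the best large-update bounds in this family come from large $q$; see also [11]. Liu and Chen [13] used $\phi_3$ for the feasibility step of a full-step IIPM. Asadi, Zangiabadi and Mansouri [3] used it for the centering steps as well, so that their algorithm never takes a classical Newton step. It is natural to ask how far $q$ can be raised in such an algorithm.

We show that every increase costs a power of $1/\varepsilon$. For a kernel function that is analytic at $1$, put $\omega=\frac12\psi''(1)-1$. If $\omega\ge1$, put also

$$\beta=\arctan\frac{\log\omega}{\pi},\qquad \gamma_*=\frac{2\beta}{\pi}. \tag{1}$$

A full step multiplies a small centering error by about $-\omega$, so the central path is repelling when $\psi''(1)>4$. This alone gives no lower bound, because the algorithm starts exactly on the path and errors of alternating sign can cancel. Our results measure the price of this cancellation.

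- **Lower bound (Theorem 1).** Let $\psi''(1)>4$ and $\gamma<\gamma_*$. The parameters may be chosen by any deterministic rule that sees only the iterates, with relative error $\varepsilon^M$ for a fixed $M$. If the rule keeps the proximity below $c\sqrt n$ on our family of LPs, for a suitable $c>0$, then it takes more than $\varepsilon^{-\gamma}$ steps for $n\ge8$ and small $\varepsilon$. For $P_*(\kappa)$-HLCPs with $n\ge8m$ and $\kappa\ge4^{m-1}$, the same holds for $\gamma<m\gamma_*/3$.
- **Upper bound (Theorem 2).** Let $\psi''(1)>4$, and let the starting point dominate a solution. For fixed $n$ and $\kappa$, a prescribed schedule follows the repelling path in $O(\varepsilon^{-30(1+4\kappa)^2n\log\omega})$ exact steps. On our LPs every exponent above $\gamma_*/(1-\gamma_*)$ is attained.

For $q=4$, for example, the best exponent on these LPs lies between $0.081$ and $0.089$. For $\psi''(1)<4$ a routine argument gives the logarithmic bound (Proposition 1). The kernel function of [3] has $\psi''(1)=4$, and for it Theorem 2 gives every positive exponent. Thus $\phi_3$ is the last member of the family with exponent zero. We do not decide polynomiality at $q=3$. Nor do we use the iteration bound stated in [3]: the factor in [3, Lemma 7] exceeds one, so that lemma does not bound the number of centering steps.

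Known lower bounds for IPMs, such as [1,18], come from the geometry of the central path and are compatible with a logarithmic dependence on $\varepsilon$. We know of no earlier lower or upper bound for methods that use only full steps of a kernel function with $\psi''(1)>4$. That an orbit of a slowly varying analytic map can follow a repelling fixed point is known as bifurcation delay; see Baesens [4], Fruchard [6], and Fruchard and Schäfke [7]. Our upper bound borrows from [7] the use of holomorphic solutions of difference equations.

Given $Q,R\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the HLCP asks for a solution of

$$Qx+Rs=b,\qquad (x,s)\ge0,\qquad x^Ts=0. \tag{P}$$

Let $\mathcal N=\{(u,v):Qu+Rv=0\}$. The problem is called $P_*(\kappa)$ if

$$u^Tv\ge-4\kappa\sum_i\max\{u_iv_i,0\}\qquad\text{for all }(u,v)\in\mathcal N. \tag{2}$$

Section 2 describes the algorithms, and Sect. 3 collects some tools. Section 4 constructs the test problems. In Sect. 5 we analyze an arbitrary rule on them, and in Sect. 6 we construct the schedule. The complexity bounds are derived in Sect. 7, and Sect. 8 lists what remains open.

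Products, quotients and scalar functions of vectors are taken componentwise. The all-one vector is $e$, the first unit vector is $e_1$, and $\mathrm e$ is Euler's number. The norm $\|\cdot\|$ is Euclidean. We write $K=1+4\kappa$ and $L=\log(1/\varepsilon)$.

## 2 Preliminaries

### 2.1 The perturbed problem and its central path

As usual, the starting point is $(\rho_pe,\rho_de)$, where $\|x^*\|_\infty\le\rho_p$ and $\|s^*\|_\infty\le\rho_d$ for some solution $(x^*,s^*)$. After rescaling we may take $\rho_p=\rho_d=1$. We denote by $\mathcal C(n,\kappa)$ the class of $P_*(\kappa)$-HLCPs of order $n$ that have such a solution.

With $r^0=b-Qe-Re$, the perturbed equations are

$$b-Qx-Rs=\nu r^0. \tag{$P_\nu$}$$

For $0<\nu\le1$ they have the positive solution $\nu(e,e)+(1-\nu)(x^*,s^*)$. Hence for each $\mu>0$ they have a unique positive solution with $xs=\mu e$, the $\mu$-center [17].

### 2.2 Search directions

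Throughout, $\psi$ is differentiable on $(0,\infty)$ and real analytic near $1$, with $\psi'(1)=0$ and $\psi''(1)>0$. Let $(x,s)>0$ satisfy $(P_\nu)$. Given $\mu>0$ and $\theta\in[0,1]$, put $v=\sqrt{xs/\mu}$ and solve

$$Q\Delta x+R\Delta s=\theta\nu r^0,\qquad s\Delta x+x\Delta s=-\mu v\psi'(v). \tag{3}$$

The solution is unique by Lemma 1 below. For $\psi=\phi_3$ this is the feasibility step of [3] if $\theta>0$, and its centering step if $\theta=0$.

Let $h(w)=w-\sqrt w\,\psi'(\sqrt w)$, so that $h(1)=1$ and $h'(1)=-\omega$. The new point $(x^+,s^+)=(x+\Delta x,s+\Delta s)$ is the solution of $(P_{(1-\theta)\nu})$ with

$$sx^++xs^+=xs+\mu h(xs/\mu). \tag{4}$$

### 2.3 Description of the algorithms

We use the proximity function of [3],

$$\delta(x,s;\mu)=\|v^2-v^{-2}\|\ge\|v^2-e\|.$$

Fix $M\ge1$. A *reading* of an iterate is a vector that agrees with it up to relative error $\varepsilon^M$ in each coordinate. A *rule* chooses $\mu_k$ and $\theta_k$ deterministically from the readings of the iterates $0,\dots,k$. It may depend on $n,\kappa,\psi$ and $\varepsilon$, but it does not see $Q,R,b$. The steps themselves are exact. The algorithm is given in Fig. 1.

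```
Input: accuracy 0 < ε < 1; kernel function ψ; a rule.
begin
  x := e;  s := e;  ν := 1;
  repeat
    the rule gets a reading of (x,s) and returns μ > 0 and θ in [0,1];
    if ν ≤ ε then stop;
    solve (3);  (x,s) := (x,s) + (Δx,Δs);  ν := (1 − θ)ν;
end
```

**Fig. 1** Generic infeasible full-step algorithm

A rule is *$\tau$-safe* on a problem if, for all possible readings, every iterate including the last is positive and has $\delta(x^k,s^k;\mu_k)\le\tau$. A *schedule* is a rule that ignores the readings. The targets $\mu_k$ need not decrease or be tied to $\nu_k$. The scheme of [3], with its proximity tests applied to the readings, is a rule with $\mu_k=\nu_k$.

## 3 Some useful tools

The first two lemmas are standard; compare Lemmas 3 and 13 in [3].

**Lemma 1** *Let $(\bar x,\bar s)>0$ and $\bar x\bar s=\mu e$. There is a unique matrix $\Pi$ with $\mathcal N=\{(\bar x\,\Pi y,\ \bar s\,(I-\Pi)y):y\in\mathbb R^n\}$. For all real or complex $y$,*

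$$\|\Pi y\|^2+\|(I-\Pi)y\|^2\le K\|y\|^2.$$

*Proof* Let $(\bar x\xi,\bar s\sigma)\in\mathcal N$ and $y=\xi+\sigma$. Since $\xi_i\sigma_i\le y_i^2/4$, (2) gives $\|\xi\|^2+\|\sigma\|^2\le(1+2\kappa)\|y\|^2$. The map from $\mathcal N$ to $y$ is therefore injective. It is bijective because $\dim\mathcal N\ge n$. For complex $y$, add the bounds for the real and imaginary parts. □

**Lemma 2** *For a problem in $\mathcal C(n,\kappa)$ and $0<\nu\le1$, every positive solution of $(P_\nu)$ satisfies $e^T(x+s)\le K(n+x^Ts/\nu)$.*

*Proof* Let $(\tilde x,\tilde s)=\nu(e,e)+(1-\nu)(x^*,s^*)$, so that $\tilde x^T\tilde s\le n\nu$. Applying (2) to $(x-\tilde x,s-\tilde s)$ gives

$$\nu e^T(x+s)\le x^T\tilde s+\tilde x^Ts\le K(x^Ts+\tilde x^T\tilde s).\qquad\square$$

We need local coordinates that allow complex values. A *frame* at $(\nu,\mu)$, $\mu\ne0$, is a tuple $(\bar x,\bar s,\Pi,f)$ with three properties: $\bar x\bar s=\mu e$; the matrix $\Pi$ parametrizes the complexification of $\mathcal N$ as in Lemma 1; and $(\bar x(e+f),\bar s)$ satisfies $(P_\nu)$. Each solution of $(P_\nu)$ then has a unique *coordinate vector* $y$, given by

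$$x=\bar x(e+\xi),\quad s=\bar s(e+\sigma),\qquad \xi=f+\Pi y,\quad\sigma=(I-\Pi)y.$$

In these terms

$$xs/\mu=e+y+f+\xi\sigma. \tag{5}$$

Given a second frame, at $(\nu^+,\mu^+)$, put

$$\ell=\bar x^+/\bar x,\qquad \ell'=\bar s^+/\bar s,\qquad E=\|f\|+\|f^+\|+\|\ell-e\|+\|\ell'-e\|.$$

**Lemma 3** *Fix $\psi$, $n$ and a bound for $\|\Pi\|$ and $\|\Pi^+\|$. If $\|y\|+E$ is small enough, the step (4) has the form $y^+=-\omega y+g$. Here $g$ is holomorphic in $(y,f,f^+,\ell,\ell',\Pi,\Pi^+)$, and uniformly*

$$g=O(\|y\|^2+E),\qquad \partial_yg=O(\|y\|+E),\qquad\partial_{(f,f^+)}g=O(1).$$

*Proof* With $w=(e+\xi)(e+\sigma)$, equation (4) reads

$$\ell(e+\sigma)(e+\xi^+)+\ell'(e+\xi)(e+\sigma^+)=w+h(w).$$

This is a linear system for $y^+$ with matrix $I+O(\|y\|+E)$. So $y^+$ is holomorphic and bounded on a uniform neighborhood of $y=0$, $E=0$. For $E=0$ the system gives $y^+=-\omega y+O(\|y\|^2)$. The bounds follow from Cauchy's estimates and Taylor's theorem. □

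## 4 The test problems

Let $m\ge1$. On $\mathbb R^m$ define

$$\Sigma z=(z_2,\dots,z_m,-z_1),\qquad A=I-2\Sigma,\qquad B=2I-\Sigma^T.$$

The matrix $\Sigma$ is orthogonal, so $A$ is invertible. The eigenvalues of $\Sigma$ are $\mathrm e^{i\vartheta}$, where $\vartheta\in(-\pi,\pi]$ is an odd multiple of $\pi/m$. The normal matrix $-BA$ has the corresponding eigenvalues $(\cos\frac\vartheta2+3i\sin\frac\vartheta2)^2$. The smallest absolute value of their arguments is $2\alpha_m$, where

$$\alpha_m=\arg\Big(\cos\frac\pi{2m}+3i\sin\frac\pi{2m}\Big),\qquad\alpha_1=\frac\pi2,\qquad\alpha_m\le\min\Big\{\frac\pi2,\frac{3\pi}{2m}\Big\}. \tag{6}$$

For $\lambda>0$ and $|\eta|\le\frac12$, let $H(\lambda,\eta)$ be the HLCP in the variables $x_1,\dots,x_4,s_1,\dots,s_4\in\mathbb R^m$ with equations

$$\begin{aligned}x_1+x_2&=e,& x_3-x_4&=\lambda A(x_1-x_2-2\eta e_1),\\ x_3+x_4&=0,& s_1-s_2&=-\lambda B(s_3-s_4).\end{aligned} \tag{7}$$

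For $m=1$ we have $A=B=3$, and the last equation says that $s$ is orthogonal to the null space of the other three. In that case (7) is the optimality system of an LP with zero objective.

**Lemma 4** *$H(\lambda,\eta)$ belongs to $\mathcal C(4m,\kappa_m)$, where $\kappa_1=0$ and $\kappa_m=4^{m-1}$ for $m\ge2$.*

*Proof* A solution is $x_{1,2}=\frac12e\pm\eta e_1$, $x_3=x_4=0$, $s=0$.

An element of $\mathcal N$ has $x=(z,-z,\lambda Az,-\lambda Az)$. Put $u=s_3-s_4$, and define a cyclic sequence of length $2m$ by

$$\pi_{2j-1}=z_ju_j,\qquad \pi_{2j}=z_{j+1}u_j,\qquad\text{where } z_{m+1}=-z_1.$$

The coordinates of $x_1s_1+x_2s_2$ and $x_3s_3+x_4s_4$ are the numbers $\lambda(\pi_i-2\pi_{i+1})$. Hence $x^Ts=-\lambda\sum_i\pi_i$, which vanishes if $m=1$.

In general, the product of the odd terms is minus the product of the even terms, so some $\pi_{i_0}\le0$. Let $\lambda S$ be the sum of the positive coordinates of $xs$. Then $\pi_i\le2\pi_{i+1}+S$, and so $\pi_{i_0-j}\le(2^j-1)S$. Summing over $0\le j<2m$ gives $x^Ts\ge-4^m\lambda S$. □

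Put $a_1=(1+\nu)/2$ and $a_2=\nu$. The equations $(P_\nu)$ consist of the last equation of (7) together with

$$x_{1,2}=a_1e\pm\big(z+(1-\nu)\eta e_1\big),\qquad x_{3,4}=a_2e\pm\lambda Az \tag{8}$$

for some $z$. We use the frame

$$\bar x=(a_1e,a_1e,a_2e,a_2e),\qquad\bar s=\mu/\bar x,\qquad f=\frac{(1-\nu)\eta}{a_1}(e_1,-e_1,0,0). \tag{9}$$

It makes sense for complex $\eta$, and $\|f\|\le3|\eta|$. Its matrix $\Pi$ does not depend on $\eta$, and by Lemma 1 it is bounded uniformly in $\lambda$, $\nu$ and $\mu$. The vectors $z$ and $s$ are determined by $y$ alone.

For $\eta=0$, the $k$th iterate has $z=0$, $s_1=s_2=c_{1k}e$ and $s_3=s_4=c_{2k}e$. Indeed, write $a_{ik}$ for $a_i$ at $\nu_k$, and put $w_{ik}=a_{ik}c_{ik}$ and $\ell_{ik}=a_{i,k+1}/a_{ik}$. Then (4) is solved by

$$w_{i,k+1}=\ell_{ik}\big(\mu_kh(w_{ik}/\mu_k)+(1-\ell_{ik})w_{ik}\big),\qquad i=1,2. \tag{10}$$

In particular, these iterates do not depend on $\lambda$.

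Finally, let $n\ge8m$. The problem $H_n(\lambda,\eta)$ is the direct sum of $\lfloor n/8m\rfloor$ copies of $H(\lambda,\eta)$, equally many copies of $H(\lambda,0)$, and equations $x_i=1$ for the remaining coordinates. It belongs to $\mathcal C(n,\kappa_m)$. We call the copies *blocks*.

## 5 Analysis of a safe rule

In this section $\omega>1$ and $0<\gamma<\beta/\alpha_m$. By (1) we can fix $\gamma_1\in(\gamma,\beta/\alpha_m)$, $\varsigma\in(0,\frac14)$ and $\omega_1\in(\sqrt\omega,\omega)$ with

$$\gamma_1(1-2\varsigma)>\gamma,\qquad\pi\tan(\alpha_m\gamma_1)<\log\omega_1. \tag{11}$$

Implied constants depend only on $\psi,m,M$ and these choices. The number $d>0$ is sufficiently small in terms of them, and $\varepsilon$ is sufficiently small in terms of $d$.

Put $\eta_0=\varepsilon^{M+1}$ and let $\tau\le d^4\sqrt{n/(16m)}$. We consider a rule that is $\tau$-safe on $H_n(\lambda,\eta)$ for all $\lambda>0$ and all real $|\eta|\le\eta_0$. Equal blocks have equal iterates, so each block has proximity at most $d^4$.

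### 5.1 The size of the steps

**Lemma 5** *In every run on one of these problems, $\theta_k=O(d^2)$, and every block has $\|y_k\|\le d$. In the frames (9), step $k$ is a map $\Phi_k(y,\eta)$ that is holomorphic for complex $\|y\|\le3d$ and $|\eta|\le2\eta_0$. There it satisfies*

$$\Phi_k=-\omega y+O(d^2),\qquad\partial_y\Phi_k=-\omega I+O(d),\qquad\partial_\eta\Phi_k=O(1). \tag{12}$$

*In particular, $\Phi_k(\cdot,\eta)$ multiplies distances by a factor between $\omega_1$ and $\omega_1^2$.*

*Proof* In a block $H(\lambda,0)$, equation (10) gives

$$w_{i,k+1}/\mu_k=1-(1-\ell_{ik})^2+O(d^4).$$

By safety, $w_{1,k+1}/w_{2,k+1}=1+O(d^4)$. Since $1-\ell_{2k}=\theta_k$ and $0\le1-\ell_{1k}\le\theta_k/2$, we get $\theta_k=O(d^2)$. It follows that $\mu_{k+1}/\mu_k=1+O(d^4)$. Thus $E=O(d^2)$, and Lemma 3 gives (12).

Initially $y_0=(1/\mu_0-1)e$ has norm at most $d^4$. If $\|y_k\|\le d$, then $y_{k+1}=O(d)$ by (12). Safety and (5) improve this to $\|y_{k+1}\|=O(d^2)\le d$. □

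### 5.2 Reduction to one sequence of parameters

The *reference run* is the run on $H_n(1,0)$ with exact readings. It is also the run on $H_n(\lambda,0)$ for every $\lambda$. For the rest of this section we assume that it has at most $\varepsilon^{-\gamma}$ steps. From now on $\mu_k,\nu_k$ denote its parameters, and $N$ is the first index with $\nu_N\le\varepsilon^{1-\varsigma}$. Let $y_k(\eta)$ be the coordinates of the iterates that these parameters produce on $H(\lambda,\eta)$.

**Lemma 6** *For $\lambda>0$, real $|\eta|\le\eta_0$ and $k\le N$, we have $\|y_k(\eta)\|\le d$.*

*Proof* Run the rule on $H_n(\lambda,\eta)$. Let $D_k$ be the distance between the coordinate vectors of the two kinds of blocks. Then $D_0=0$. By Lemma 5 there is a constant $C$ such that, for any readings,

$$\omega_1D_k-C\eta_0\le D_{k+1}\le\omega_1^2D_k+C\eta_0 .$$

Put $C_1=2C/(\omega_1-1)$. At iteration $k\le N$, report the reference iterate if $D_j\le C_1\eta_0$ for all $j<k$. At all other iterations, report the exact iterate.

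These are valid readings. Indeed, when the reference iterate is reported, all earlier steps used the reference parameters. By (12), the true iterate then differs from the reference iterate by a relative error $O(\eta_0)\le\varepsilon^M$.

Suppose that $D_k>C_1\eta_0$ for some first $k\le N$. Every later step multiplies $D$ by at least $(1+\omega_1)/2$. Since $D\le2d$, the run must stop within $O(L)$ further steps. These steps decrease $\log\nu$ by $O(d^2L)$. But $\nu_k\ge\frac12\varepsilon^{1-\varsigma}$, so stopping requires a decrease of at least $\varsigma L-\log2$. This is impossible for small $d$.

Hence the run uses the reference parameters up to index $N$, and Lemma 5 applies. □

### 5.3 The backward orbit

We now use the usual shadowing construction for expanding maps. For complex $|\eta|<2\eta_0$, put $\hat y_N(\eta)=y_N(0)$ and define $\hat y_k(\eta)$ by

$$\Phi_k(\hat y_k(\eta),\eta)=\hat y_{k+1}(\eta),\qquad\|\hat y_k(\eta)\|\le d.$$

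By (12), the map $y\mapsto y+(\Phi_k(y,\eta)-\hat y_{k+1})/\omega$ is a contraction of the ball $\|y\|\le d$ into itself. So $\hat y_k$ exists, is unique and is holomorphic in $\eta$. Moreover, $\hat y_k(0)=y_k(0)$.

**Lemma 7** *For $k<N$ and all $\lambda>0$, the derivatives with respect to $\eta$ satisfy*

$$\|y_k'(0)-\hat y_k'(0)\|\le2dN^2\eta_0^{-1}\omega_1^{k+1-N}.$$

*Proof* Let $W_k=y_k-\hat y_k$. For real $|\eta|\le\eta_0$, Lemmas 5 and 6 give $\|W_k\|\le2d\,\omega_1^{k-N}$.

Consider the ellipses $\mathcal E(\vartheta)=\{\eta_0\cos\zeta:0\le\operatorname{Im}\zeta\le\vartheta\}$. For $\vartheta\le1$ they lie in $|\eta|<2\eta_0$. We claim that, for $k<N$, the function $W_k$ is holomorphic with $\|W_k\|\le2d$ on $\mathcal E(\vartheta_k)$, where

$$\vartheta_k=\frac{(N-k)(N-k+1)}{N(N+1)}.$$

This holds for $k=0$ because $y_0$ is constant. Suppose it holds for $k$, and let $j=N-k-1\ge1$. On $\mathcal E(\vartheta_k)$ we have $\|y_k\|\le3d$, and so $\|W_{k+1}\|\le2d\omega_1^2$. On $\mathcal E(0)$ we have $\|W_{k+1}\|\le2d\omega_1^{-j}$. Hadamard's three-lines theorem, applied to $W_{k+1}(\eta_0\cos\zeta)$, gives the bound $2d$ up to the height $\vartheta_kj/(j+2)=\vartheta_{k+1}$. This proves the claim.

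The ellipse $\mathcal E(\vartheta_{N-1})$ contains the disc $|\eta|\le\eta_0/N^2$. By Cauchy's estimate, $\|W_{N-1}'(0)\|\le2dN^2/\eta_0$. Finally,

$$W_{k+1}'(0)=\partial_y\Phi_k(y_k(0),0)\,W_k'(0),$$

and this matrix expands every vector by at least $\omega_1$. □

### 5.4 The dependence on $\lambda$

The derivatives in Lemma 7 are rational in $\lambda$, with one new pole in $\lambda^2$ per step and per eigenvalue. To describe the poles, put

$$h_{ik}=-1-h'(w_{ik}/\mu_k)=\omega-1+O(d^4)>0,$$

$$\tilde a_{ik}=a_{i,k+1}+h_{ik}a_{ik},\qquad\tilde c_{ik}=c_{i,k+1}+h_{ik}c_{ik},$$

$$p_k=\frac12\log\frac{a_{1k}c_{2k}}{a_{2k}c_{1k}},\qquad\hat p_k=\frac12\log\frac{\tilde a_{1k}\tilde c_{2k}}{\tilde a_{2k}\tilde c_{1k}}.$$

We also need the function

$$G(t)=\log\coth\frac{\pi|t|}{4\alpha_m}.$$

**Lemma 8** *Let $k<N$ and $\nu_k\le\frac12$. Suppose that $p_j<t$ for $j<k$, and $t<\hat p_j$ for $k\le j<N$. Then*

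$$(N-k)\log\omega_1\le\sum_{j<k}G(t-p_j)+\sum_{j=k}^{N-1}G(\hat p_j-t)+O(L).$$

*Proof* Along the forward orbit, define $z_j(\eta)$ by (8) and $u_j(\eta)$ by $s_3-s_4=2\lambda Au_j$. Then $s_1-s_2=-2\lambda^2BAu_j$. Let $\varphi$ be the left eigenvector of $\Sigma$ for $\mathrm e^{i\pi/m}$ with $\varphi e_1=1$. Its entries have modulus one. We have $\lambda^2\varphi BA=\Lambda\varphi$, where $\Lambda$ runs through the ray $\arg(-\Lambda)=2\alpha_m$ as $\lambda$ varies. Put

$$Z_j=\varphi z_j'(0),\qquad U_j=\varphi u_j'(0),\qquad X_j=Z_j+1-\nu_j.$$

Differentiate (4) at $\eta=0$. Subtract the second group of equations from the first and the fourth from the third, and apply $\varphi$. After cancelling common factors we obtain

$$\begin{aligned}c_{1j}X_{j+1}-a_{1j}\Lambda U_{j+1}&=-\tilde c_{1j}X_j+\tilde a_{1j}\Lambda U_j,\\ c_{2j}Z_{j+1}+a_{2j}U_{j+1}&=-\tilde c_{2j}Z_j-\tilde a_{2j}U_j,\end{aligned} \tag{13}$$

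with $Z_0=U_0=0$. The backward orbit gives a solution $\hat Z_j,\hat U_j$ of the same recurrence with $\hat Z_N=\hat U_N=0$.

Now regard $\Lambda$ as a free complex variable. The determinant of the left side of (13) has a single, simple zero at $-\mathrm e^{-2p_j}$, and that of the right side has one at $-\mathrm e^{-2\hat p_j}$. So $Z_k$ and $\hat Z_k$ are rational functions with real coefficients. Counted with multiplicity, the poles of $Z_k$ are among the points $-\mathrm e^{-2p_j}$ with $j<k$. Those of $\hat Z_k$ are among the points $-\mathrm e^{-2\hat p_j}$ with $k\le j<N$.

At $\Lambda=0$, the first equation and $X_0=0$ give $X_k=0$. Thus $Z_k(0)=\nu_k-1$. If the first equation is divided by $\Lambda$, then at $\Lambda=\infty$ the recurrence becomes homogeneous, with both sides nonsingular. Thus $Z_k(\infty)=\hat Z_k(\infty)=0$.

By assumption, $Z_k$ has no poles on or inside the circle $|\Lambda|=\mathrm e^{-2t}$, and $\hat Z_k$ has none on or outside it. The mean of $F=Z_k-\hat Z_k$ over the circle is therefore $Z_k(0)-\hat Z_k(\infty)=\nu_k-1$. Hence

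$$\max_{|\Lambda|=\mathrm e^{-2t}}|F(\Lambda)|\ge\tfrac12. \tag{14}$$

On the other hand, Lemma 7 and complex conjugation bound $|F|$ on the two rays $\arg(-\Lambda)=\pm2\alpha_m$ by

$$F_0=O(N^2\eta_0^{-1}\omega_1^{k-N}).$$

The sector between them that contains the positive axis has no poles, so $|F|\le F_0$ there. Parametrize the other sector by $\Lambda=-\mathrm e^{-2\zeta}$, $|\operatorname{Im}\zeta|\le\alpha_m$, and consider

$$F(-\mathrm e^{-2\zeta})\prod_{j<k}\tanh\frac{\pi(\zeta-p_j)}{4\alpha_m}\prod_{j=k}^{N-1}\tanh\frac{\pi(\zeta-\hat p_j)}{4\alpha_m}.$$

This function is holomorphic and bounded in the strip. Each hyperbolic tangent has modulus one on the boundary, so the function is bounded by $F_0$.

For real $a,a'$ with $|a'|\le\pi/4$ we have $|\tanh(a+ia')|\ge|\tanh a|$. Taking $\operatorname{Re}\zeta=t$, we find that on the whole circle

$$\log|F|\le\log F_0+\sum_{j<k}G(t-p_j)+\sum_{j=k}^{N-1}G(\hat p_j-t).$$

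The lemma follows from (14), since $\log(N^2/\eta_0)=O(L)$. □

### 5.5 The location of the poles

Let $t_j=\log(a_{1j}/a_{2j})$. Then $t_0=0$ and $0\le t_{j+1}-t_j=O(d^2)$. The next lemma shows that most values of $t$ separate the poles as Lemma 8 requires.

**Lemma 9** *There are numbers $0\le\chi_j=O(d^4)$ with $p_j\le t_j+\chi_j$ and $\hat p_j\ge t_j-\chi_j$ for $j<N$, such that*

$$\mathcal B=\bigcup_{j<N}[t_j-\chi_j,\,t_j+\chi_j]$$

*has measure $O(d^2)$ in every interval of length one.*

*Proof* Let $\varrho_j=|\log(w_{2j}/w_{1j})|=O(d^4)$. By definition, $|p_j-t_j|=\varrho_j/2$. Suppress the index $j$ and put $g_i=w_{i,j+1}/w_{ij}$. Since $\ell_1\ge\ell_2$,

$$\mathrm e^{2(\hat p-p)}=\frac{\ell_1+h_1}{\ell_2+h_2}\cdot\frac{g_2/\ell_2+h_2}{g_1/\ell_1+h_1}\ge\min\Big\{1,\frac{h_1}{h_2}\Big\}\min\Big\{\frac{g_2}{g_1},\frac{h_2}{h_1}\Big\}.$$

Here $\log(h_1/h_2)=O(\varrho_j)$ and $|\log(g_2/g_1)|\le\varrho_j+\varrho_{j+1}$. So we may take $\chi_j=C(\varrho_j+\varrho_{j+1})$ for a constant $C$.

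By (10), $\log(w_{i,j+1}/\mu_j)$ is a smooth function of $\log(w_{ij}/\mu_j)$ and $\ell_{ij}$, the same for $i=1,2$. Its partial derivatives at $(0,1)$ are $-\omega$ and $0$. Also $0\le\ell_1-\ell_2\le\log(\ell_1/\ell_2)=t_{j+1}-t_j$. The mean value theorem gives

$$\omega_1\varrho_j\le\varrho_{j+1}+O(d^2)(t_{j+1}-t_j).$$

The intervals that meet a given unit interval have indices in a range $j_1\le j\le j_2$ with $t_{j_2+1}-t_{j_1}\le3$. Summing over this range gives

$$(\omega_1-1)\sum_{j=j_1}^{j_2}\varrho_j\le\varrho_{j_2+1}+O(d^2)=O(d^2).$$

Hence the $\chi_j$ in this range sum to $O(d^2)$. □

## 6 Analysis of a prescribed schedule

In this section $\omega\ge1$.

### 6.1 Continuation of the central path

Let $\Omega_\alpha$ be the convex set of complex numbers at distance less than $\alpha$ from $[0,\infty)$. For $t\ge0$, let $(x(t),s(t))$ be the center for $\mu=\nu=\mathrm e^{-t}$, and let $\Pi(t)$ be its matrix from Lemma 1.

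We call a subclass of $\mathcal C(n,\kappa)$ *$\alpha$-regular* if these functions extend holomorphically to $\Omega_\alpha$, with $\Pi(t)$ and $x'(t)/x(t)$ bounded uniformly over the subclass. By analytic continuation, $(x(t),s(t),\Pi(t),0)$ is then a frame for every $t\in\Omega_\alpha$. Two nearby frames of this kind have $E=O(|t^+-t|)$.

**Lemma 10** *(i) The class $\mathcal C(n,\kappa)$ is $\alpha$-regular for $\alpha=1/(30K^2n)$.*

*(ii) For each $\alpha<\alpha_m$ there is $\eta_*>0$ such that the problems $H_n(\lambda,\eta)$ with $\lambda>0$ and $|\eta|\le\eta_*$ form an $\alpha$-regular class.*

*Proof* (i) Let $(\bar x,\bar s)$ and $\Pi$ belong to a real $t_0\ge0$. Put $f_x=(e-x^*)\bar s$ and $f_s=(e-s^*)\bar x$. By Lemma 2, $\|f_x\|+\|f_s\|\le2Kn$.

For $|t-t_0|\le1/(25K^2n)$, the number $u=\mathrm e^{t_0-t}-1$ satisfies $|u|\le1/(24K^2n)$. The solutions of $(P_\nu)$ for $\nu=\mathrm e^{-t}$ are $(\bar x(e+\xi),\bar s(e+\sigma))$, where

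$$\xi=uf_x+\Pi y,\qquad\sigma=uf_s+(I-\Pi)y.$$

The equation $xs=\mathrm e^{-t}e$ becomes

$$y=u(e-f_x-f_s)-\xi\sigma.$$

For $\|y\|\le1/(4K)$ we have $\|(\xi,\sigma)\|\le1/(3\sqrt K)$. So the right side has norm at most $1/(8K)+1/(18K)<1/(4K)$. Its derivative in $y$ is $-\mathcal J$, where

$$\mathcal J=\operatorname{diag}(\sigma)\Pi+\operatorname{diag}(\xi)(I-\Pi),\qquad\|\mathcal J\|\le\tfrac13.$$

Hence there is a unique fixed point, and it is holomorphic in $t$. For real $t\ge0$ it gives a positive solution, which is the center. The extensions from different $t_0$ therefore agree. The matrix

$$\Pi(t)=(1+u)\operatorname{diag}(e+\xi)^{-1}\,\Pi\,(I+\mathcal J)^{-1}$$

is bounded, and Cauchy's estimate bounds $x'/x$ on $\Omega_\alpha$.

(ii) It suffices to treat one block. Take $\alpha<\alpha'<\alpha_m$, and use (9) with $\mu=\nu=\mathrm e^{-t}$ for $t\in\Omega_{\alpha'}$. Since $\operatorname{Re}\nu>0$, we still have $\|f\|\le3|\eta|$, and $\bar x'/\bar x$ is bounded.

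Put $\varpi=\lambda a_1/a_2$, so that $|\arg\varpi|<\alpha'$. The matrix of this frame is given by

$$\Pi y=(z,-z,\varpi Az,-\varpi Az),\qquad2(I+\varpi^2BA)z=y_1-y_2+\varpi B(y_3-y_4).$$

The eigenvalues of the normal matrix $-\varpi^2BA$ make an angle of at least $2(\alpha_m-\alpha')$ with the positive axis. Hence $\|(I+\varpi^2BA)^{-1}\|=O(1/(1+|\varpi|^2))$, and $\Pi$ is uniformly bounded.

By (5), the center solves $y=-f-\xi\sigma$. For small $\eta_*$ this is a contraction on a small ball. We conclude as in (i), with $u=0$ in the formula for $\Pi(t)$. □

### 6.2 A difference equation

Fix $\beta_1\in(\beta,\pi/2)$, and let $V$ be the closed sector $|\arg u|\le\beta_1$. Let $\mathcal A(u_0)$ be the space of bounded continuous vector functions on $u_0+V$ that are holomorphic inside, with the supremum norm. The next lemma is an instance of the classical summation of alternating series by residues [12].

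**Lemma 11** *Let $\Gamma$ be the positively oriented boundary of $\frac12+V$. The formula*

$$\mathcal Sg(u)=g(u)+\frac1{2i}\int_\Gamma\frac{\omega^\zeta g(u+\zeta)}{\sin\pi\zeta}\,d\zeta$$

*defines an operator on $\mathcal A(u_0)$ whose norm is bounded independently of $u_0$. It satisfies*

$$\mathcal Sg(u)+\omega\,\mathcal Sg(u+1)=g(u).$$

*Proof* If $u\in u_0+V$ and $\zeta\in\Gamma$, then $u+\zeta\in u_0+V$. On $\Gamma$, the function $|\omega^\zeta/\sin\pi\zeta|$ decays exponentially at the rate $\pi\sin\beta_1-\cos\beta_1\log\omega$. This rate is positive by (1), which proves boundedness.

After a shift of the variable, the two integral terms in $\mathcal Sg(u)+\omega\mathcal Sg(u+1)$ combine to $\frac1{2i}(\int_\Gamma-\int_{\Gamma+1})$ of the same integrand. The only pole between the contours is $\zeta=1$, and it contributes $-\omega g(u+1)$. □

### 6.3 The values for $\theta$

**Lemma 12** *Consider an $\alpha$-regular class, and let $\tau>0$ and $\gamma>\beta/(\alpha(1-\gamma_*))$. For every $\varepsilon\in(0,1)$ there is a schedule with $\mu_k=\nu_k$ that is $\tau$-safe on the class and stops after $O(\varepsilon^{-\gamma})$ steps. The constant depends on the class and on $\psi,\tau,\gamma$.*

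*Proof* Choose $\beta_1>\beta$, $1<p<\pi/(2\beta_1)$ and $0<a<\alpha/\beta_1$ such that

$$\frac{p}{(p-1)a}\le\gamma.$$

This holds when $\beta_1$ is close to $\beta$ and $p,a$ are close to their upper limits. Let $d>0$ be small. Until the last paragraph of the proof, implied constants do not depend on $d$ or $\varepsilon$. Put

$$u_0=\lceil d^{-2}\rceil,\qquad N_1=u_0\,\mathrm e^{1+L/a},\qquad t(u)=a\int_{u/N_1}^\infty\mathrm e^{-\zeta^p}\,\frac{d\zeta}\zeta.$$

With $c_0=\cos(p\beta_1)>0$, we have on $V\setminus\{0\}$

$$|t'(u)|\le a\,\Theta(|u|),\qquad\text{where }\Theta(r)=r^{-1}\mathrm e^{-c_0(r/N_1)^p}.$$

Integrating along a circular arc gives $|t(u)-t(|u|)|\le a\beta_1<\alpha$. Hence $t(u)\in\Omega_\alpha$.

Write the step from the frame at $t(u+1)$ to the frame at $t(u)$ as $y\mapsto-\omega y+g(y,u)$. For real $r\ge u_0$ and $u\in r+V$, this step has $E=O(\Theta(r))=O(d^2)$. By Lemmas 3 and 11, the map

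$$Y\mapsto\mathcal S\big[g(Y(\cdot+1),\cdot)\big]$$

is a contraction of the ball of radius $d$ in $\mathcal A(u_0)$ into itself. Its fixed point satisfies

$$Y(u)=-\omega Y(u+1)+g(Y(u+1),u),$$

so it is an exact orbit of the steps. The same bounds in $\mathcal A(r)$ give $\|Y\|\le O(d)\|Y\|+O(\Theta(r))$ there. Therefore $Y(r)=O(\Theta(r))$.

Choose $C_2\ge1$ with $c_0C_2^{p-1}\ge1+\log(\omega+1)$, and let $u_1=\lceil C_2N_1^{p/(p-1)}\rceil$. Then

$$\mathrm e^{-c_0(u_1/N_1)^p}\le\mathrm e^{-u_1}(\omega+1)^{-u_1}. \tag{15}$$

The schedule is $\mu_0=\nu_0=1$ and

$$\mu_k=\nu_k=\mathrm e^{-t(u_1+1-k)},\qquad1\le k\le u_1-u_0+1,$$

with $\theta_k=1-\nu_{k+1}/\nu_k$.

The starting point has $y_0=0$, so $y_1=O(t(u_1))$. Since $t(u_1)\le a\,\mathrm e^{-(u_1/N_1)^p}$, both $y_1$ and $Y(u_1)$ are bounded by a constant times the left side of (15). As long as the distance between $y_k$ and $Y(u_1+1-k)$ is at most $d$, a step multiplies it by at most $\omega+1$. By (15) this distance stays $O(\mathrm e^{-u_1})\le d$. So $\|y_k\|\le2d$ throughout. For small $d$, the iterates are positive and have $\delta=O(d)\le\tau$.

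Finally, $\mathrm e^{-\zeta^p}\ge1-\zeta$ on $[0,1]$. Hence $t(u_0)\ge a(\log(N_1/u_0)-1)=L$, and the algorithm stops after at most $u_1=O(\varepsilon^{-\gamma})$ steps. □

## 7 Complexity analysis

We first sum the inequalities of Sect. 5 along the path.

**Theorem 1** *Let $\psi''(1)>4$, $m\ge1$, $M\ge1$ and $0<\gamma<\beta/\alpha_m$. There are $c,\varepsilon_0>0$, depending only on $\psi,m,M,\gamma$, with the following property.*

*Let $n\ge8m$, $\varepsilon\le\varepsilon_0$ and $\tau\le c\sqrt n$. Suppose that a rule is $\tau$-safe on $H_n(\lambda,\eta)$ for all $\lambda>0$ and $|\eta|\le\varepsilon^{M+1}$. This is the case if it is $\tau$-safe on $\mathcal C(n,\kappa)$ for some $\kappa\ge\kappa_m$. Then, with exact readings, it takes more than $\varepsilon^{-\gamma}$ steps on $H_n(1,0)$.*

*Proof* Suppose not, and use the notation of Sect. 5 with $c=d^4/(4\sqrt m)$. Let $T=(1-2\varsigma)L$. For $t\in[1,T]$, let $J(t)$ be the number of indices $j<N$ with $t_j>t$. Since $t_N\ge(1-\varsigma)L-\log2$ and the increments of $t_j$ are $O(d^2)$, we have $L=O(d^2)J(t)$. In particular, $J(t)\ge1$.

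Let $t\in[1,T]\setminus\mathcal B$ and $k=N-J(t)$. Then $t_k>1$, so $\nu_k<\frac12$. By Lemma 9, Lemma 8 applies. Since $G$ decreases on $(0,\infty)$, it gives

$$\big(\log\omega_1-O(d^2)\big)J(t)\le\sum_{j<N}G\big(|t-t_j|-\chi_j\big). \tag{16}$$

We integrate (16) against $\gamma_1\mathrm e^{\gamma_1t}\,dt$ over $[1,T]\setminus\mathcal B$. Put $T_j=\min\{t_j,T\}$ and $S=\sum_{j<N}\mathrm e^{\gamma_1T_j}$.

By Lemma 9, the set $\mathcal B\cap(-\infty,T_j]$ has weight $O(d^2)\mathrm e^{\gamma_1T_j}$. So the integral of $J$ is at least

$$(1-O(d^2))S-\mathrm e^{\gamma_1}N.$$

For the right side, use $G(t)=2\sum_{l\text{ odd}}l^{-1}\mathrm e^{-l\pi|t|/(2\alpha_m)}$ and the partial fraction expansion of the tangent. They give

$$\gamma_1\int_{\mathbb R}G(t)\mathrm e^{\gamma_1t}\,dt=\pi\sum_{l\text{ odd}}\frac{2\alpha_m\gamma_1}{(l\pi/2)^2-(\alpha_m\gamma_1)^2}=\pi\tan(\alpha_m\gamma_1),$$

where $l$ runs over the positive odd integers.

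If $t_j\le T$, the $j$th term of (16) therefore contributes at most $\pi\tan(\alpha_m\gamma_1)\,\mathrm e^{\gamma_1(T_j+\chi_j)}$. If $t_j>T$, that term is at most $G(T'-t)$ with $T'=\min\{T,t_j-\chi_j\}$, so the same bound holds. Altogether,

$$\big(\log\omega_1-\pi\tan(\alpha_m\gamma_1)-O(d^2)\big)S\le O(N).$$

By (11), the coefficient of $S$ exceeds a positive constant when $d$ is small. Since $J(T)\ge1$,

$$\varepsilon^{-\gamma_1(1-2\varsigma)}=\mathrm e^{\gamma_1T}\le S=O(N)=O(\varepsilon^{-\gamma}).$$

For small $\varepsilon$ this contradicts the first inequality in (11). □

By (6), the theorem covers all $\gamma<\gamma_*$ for $m=1$, where the test problems are LPs, and all $\gamma<m\gamma_*/3$ in general. The slow instance $H_n(1,0)$ does not depend on $\varepsilon$ or on the rule, and its data are integers of absolute value at most $3$. Any fixed $\tau$, such as the bound $\frac12$ in the analysis of [3], is covered once $n$ is large.

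**Theorem 2** *Let $\psi''(1)\ge4$ and $\tau>0$. In each of the following cases there is, for every $\varepsilon\in(0,1)$, a $\tau$-safe schedule with $\mu_k=\nu_k$ that stops after $O(\varepsilon^{-\gamma})$ steps. Its last iterate has residual norm at most $\varepsilon\|r^0\|$ and satisfies $x^Ts\le(1+\tau)n\varepsilon$. The constant depends on the class and on $\psi,\tau,\gamma$.*

*(i) The class is $\mathcal C(n,\kappa)$. Here $\gamma=30(1+4\kappa)^2n\log\omega$ if $\psi''(1)>4$, and $\gamma>0$ is arbitrary if $\psi''(1)=4$.*

*(ii) The exponent satisfies $\gamma>\beta/(\alpha_m(1-\gamma_*))$. The class consists of the problems $H_n(\lambda,\eta)$ with $\lambda>0$ and $|\eta|\le\eta_*$, for a suitable $\eta_*=\eta_*(\psi,m,\gamma)>0$.*

*Proof* Combine Lemmas 10 and 12. For (i), the inequalities $\sin\beta\ge2\beta/\pi$ and $\cos\beta\le\pi/2-\beta$ give

$$\frac\beta{1-\gamma_*}\le\frac{\pi^2}4\tan\beta=\frac\pi4\log\omega.$$

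For (ii), take $\alpha$ close to $\alpha_m$. □

On the test problems, the exponents of the two theorems differ only by the factor $1-\gamma_*$, which tends to one as $\psi''(1)\downarrow4$. For comparison, we record what the standard analysis gives below the threshold.

**Proposition 1** *If $0<\psi''(1)<4$, then for all sufficiently small $c=c(\psi)>0$ the schedule $\mu_k=\nu_k$, $\theta_k=c^2/(K^2n)$ is $(3c/K)$-safe on $\mathcal C(n,\kappa)$. It stops after at most $\lceil c^{-2}K^2nL\rceil$ steps.*

*Proof* Here $|\omega|<1$. Suppose that $(x,s)>0$ and $\|v^2-e\|\le c/K$. Put $\bar x=x/v$, $\bar s=s/v$, $d_x=\Delta x/\bar x$ and $d_s=\Delta s/\bar s$. The pair $(\Delta x,\Delta s)+\theta\nu(e-x^*,e-s^*)$ lies in $\mathcal N$. By Lemma 2, the added term has scaled norm $O(\theta Kn)$.

Since $d_x+d_s=-\psi'(v)=O(c/K)$, Lemma 1 gives $\|d_x\|+\|d_s\|=O(c/\sqrt K)$. So the new iterate is positive. From $(1-\theta)(v^+)^2=h(v^2)+d_xd_s$ we obtain

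$$\|(v^+)^2-e\|\le(|\omega|+O(c))\,c/K\le c/K.$$

The proposition follows by induction. □

## 8 Concluding remarks and further research

For the rules of Sect. 2.3 and small neighborhoods, the kernel function of [3] lies exactly on a threshold. Below $\psi''(1)=4$, the number of full steps is logarithmic in $1/\varepsilon$. Above it, a power of $1/\varepsilon$ is both necessary and sufficient. The schedule of Theorem 2 is of theoretical interest only, since rounding errors grow by a factor of about $\omega$ per step.

Three questions remain open:

1. Can the factor $1-\gamma_*$ between the two exponents on the test problems be removed?
2. How does the optimal exponent on $\mathcal C(n,\kappa)$ depend on $n$ and $\kappa$? For fixed $\psi$ and $n\ge8$, our bounds have the orders $\min\{n,\log(2+\kappa)\}$ and $(1+\kappa)^2n$.
3. Does the lower bound hold for rules that only keep the iterates positive, or that see the problem data or the exact iterates?

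## References

1. Allamigeon, X., Benchimol, P., Gaubert, S., Joswig, M.: Log-barrier interior point methods are not strongly polynomial. SIAM J. Appl. Algebra Geom. **2**(1), 140–178 (2018)
2. Asadi, S., Mansouri, H.: A full-Newton step infeasible-interior-point algorithm for $P_*(\kappa)$-horizontal linear complementarity problems. Yugosl. J. Oper. Res. **25**(1), 57–72 (2015)
3. Asadi, S., Zangiabadi, M., Mansouri, H.: An infeasible interior-point algorithm with full-Newton steps for $P_*(\kappa)$ horizontal linear complementarity problems based on a kernel function. J. Appl. Math. Comput. **50**, 15–37 (2016)
4. Baesens, C.: Slow sweep through a period-doubling cascade: delayed bifurcations and renormalisation. Physica D **53**, 319–375 (1991)
5. Darvay, Zs.: New interior-point algorithms in linear programming. Adv. Model. Optim. **5**(1), 51–92 (2003)
6. Fruchard, A.: Canards et râteaux. Ann. Inst. Fourier **42**(4), 825–855 (1992)
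7. Fruchard, A., Schäfke, R.: Bifurcation delay and difference equations. Nonlinearity **16**, 2199–2220 (2003)
8. Karmarkar, N.K.: A new polynomial-time algorithm for linear programming. Combinatorica **4**(4), 373–395 (1984)
9. Kojima, M., Megiddo, N., Noma, T., Yoshise, A.: A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems. Lecture Notes in Computer Science, vol. 538. Springer, Berlin (1991)
10. Lee, J., Yun, S.: Unified infeasible interior-point methods for $P_*(\kappa)$-linear complementarity problems via algebraically equivalent transformations. arXiv:2612.43763
11. Lesaja, G., Roos, C.: Unified analysis of kernel-based interior-point methods for $P_*(\kappa)$-linear complementarity problems. SIAM J. Optim. **20**(6), 3014–3039 (2010)
12. Lindelöf, E.: Le calcul des résidus et ses applications à la théorie des fonctions. Gauthier-Villars, Paris (1905)
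13. Liu, Z., Chen, Y.: A full-Newton step infeasible interior-point algorithm for linear programming based on a self-regular proximity. J. Appl. Math. Inform. **29**(1–2), 119–133 (2011)
14. Ma, H., Végh, L.A., Vladu, A.: Newton steps are faster for linear complementarity problems. arXiv:2611.07815 (2026)
15. Peng, J., Roos, C., Terlaky, T.: Self-regular functions and new search directions for linear and semidefinite optimization. Math. Program. **93**(1), 129–171 (2002)
16. Roos, C.: A full-Newton step $O(n)$ infeasible interior-point algorithm for linear optimization. SIAM J. Optim. **16**(4), 1110–1136 (2006)
17. Stoer, J., Wechs, M.: Infeasible-interior-point paths for sufficient linear complementarity problems and their analyticity. Math. Program. **83**(3), 407–423 (1998)
18. Todd, M.J., Ye, Y.: A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. Ann. Oper. Res. **62**, 233–252 (1996)
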